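# Smoothing in three directions: a multi-step method for Goldstein stationarity in complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The squared natural residual of a complementarity problem has the form $\psi(x,|G(x)|)$, and smoothing it with one common parameter can create false stationary points. We give each absolute value its own width, determined by three directions that are updated during the iteration. Suppose that $\psi$ and $G$ have Lipschitz derivatives, and that $G'$ and the gradient of $\psi$ in its second argument are bounded. For affine $G$, our deterministic method finds a $(\delta,\varepsilon)$-Goldstein stationary point with $O(\delta^{-1}\varepsilon^{-3/2}+\varepsilon^{-5/2})$ gradients and matrix-vector products, independently of the dimensions. The general dimension-free bound is $O(\delta^{-1}\varepsilon^{-3})$ and needs randomization. When the Lipschitz constant of $\nabla\psi$ is $\varepsilon/\delta$, we prove a matching lower bound for deterministic first-order methods on this class of functions. For nonlinear $G$ on $\mathbb R^n$ the leading term is unchanged, the second term gains a factor $\sqrt n$, and $O(\sqrt n\,\varepsilon^{-2})$ Jacobians are used, however small $\delta$ is.

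**KEYWORDS:** complementarity problem, smoothing method, multi-step iterations, Goldstein stationarity, complexity

**MSC2020:** 90C33, 90C60, 49J52

## INTRODUCTION

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point with
$$x\geqslant0,\qquad F(x)\geqslant0,\qquad x^{\rm T}F(x)=0.$$
Its solutions are the zeros of $H(x)=\min\{x,F(x)\}$. Smoothing methods decrease $\Phi=\frac12\|H\|^2$ through differentiable approximations [1–3]. The method of Song and Gao [1] uses the Chen-Harker-Kanzow-Smale (CHKS) approximation and, following Fan [4], takes two Levenberg-Marquardt steps with each Jacobian. For general $F$, its global aim is a Clarke stationary point of $\Phi$.

We ask how much work it takes to approximate such a point. Since $2\min\{a,b\}=a+b-|a-b|$, we study
$$f(x)=\psi(x,|G(x)|),\tag{1}$$
where $\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are smooth and the absolute value is componentwise. The map $G$ is affine for linear complementarity problems, for absolute value equations, and for the training of ReLU networks with one hidden layer and a smooth loss. The target is a $(\delta,\varepsilon)$-stationary point in the sense of Goldstein [5]: some convex combination of Clarke subgradients, taken within distance $\delta$, has norm at most $\varepsilon$.

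For Lipschitz functions, randomized methods find such a point with $O(\delta^{-1}\varepsilon^{-3})$ subgradients in any dimension [6–8]. Deterministic black-box methods have no dimension-free bound [9], and their cost is in fact exponential in the dimension [10]. Structure restores dimension-free deterministic bounds. Jordan et al. [9] obtain $\delta^{-1}\varepsilon^{-3}$, up to logarithms, for ReLU circuits in which each gate has its own bias variable. Kong and Lewis [11] obtain $O(\varepsilon^{-5})$ at $\delta=\varepsilon$ for differences of convex functions. We know of no dimension-free bound for (1) with an exponent of $1/\varepsilon$ below three.

When all kinks are convex, explicit smoothing beats the black-box rates [12, 13]. The function (1) has both convex and concave kinks, and the two usual smoothings each have a defect:

- A common parameter for all kinks can lead to points that are not stationary (Example 1).
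- Averaging over a ball is consistent, but it costs a factor $\sqrt n$ in the Lipschitz constant of the gradient. Up to logarithms, efficient black-box smoothing cannot avoid this factor [14].

We show that averaging in only three suitable directions avoids both defects for piecewise affine models (Theorem 1). The directions need not be known in advance. Whenever a step changes the gradient too much, the step itself supplies a correction of the directions that pays for the error (Lemma 3).

This gives a deterministic method with leading term $\delta^{-1}\varepsilon^{-3/2}$ under Assumptions 1 and 2 below (Theorem 2). The whole bound is dimension-free for affine $G$. For nonlinear $G$ the dimension enters only terms independent of $\delta$, because one Jacobian serves many steps. Theorem 3 gives a matching deterministic lower bound for affine $G$ when $\nabla\psi$ has Lipschitz constant $\varepsilon/\delta$. In particular, for affine $G$, $\delta=\varepsilon$ and unit constants, the complexity is $\Theta(\varepsilon^{-5/2})$, whereas the general bound is $O(\varepsilon^{-4})$.

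Several ingredients have precedents. Cutkosky et al. [8] obtained the power $\varepsilon^{-3/2}$ for sufficiently smooth functions, using gradients averaged along steps and optimistic updates. Our inner step is a relative of theirs, built from a discrete gradient [15] and an extragradient correction [16]. Averaging over rank-one perturbations of a thin matrix is familiar from the analysis of low-rank semidefinite programs [17].

## PRELIMINARIES

In this section, we fix the notation and study averages over a two-dimensional sphere.

Vector norms are Euclidean unless marked otherwise. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The componentwise product is $\circ$, and $\operatorname{sign}0=0$. With $\partial f$ the Clarke subdifferential, put
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\leqslant\delta}\partial f(y).$$
This set is compact and convex. We call $x$ *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\leqslant\varepsilon$. By outer semicontinuity, any accumulation point of such points as $\delta,\varepsilon\to0$ is Clarke stationary.

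For $\psi=\psi(x,w)$, write
$$v(x)=\nabla_x\psi(x,|G(x)|),\qquad c(x)=\nabla_w\psi(x,|G(x)|).$$
The following midpoint property is the one behind the strong Jacobian consistency of [2].

**Lemma 1** *If $G(x)=Ax+b$, then $v(x)+A^{\rm T}(c(x)\circ\operatorname{sign}G(x))\in\partial f(x)$.*

*Proof:* Choose $q$ orthogonal to no nonzero row of $A$. Then $f$ is differentiable at $x\pm sq$ for small $s>0$. As $s\downarrow0$, both gradients converge to elements of $\partial f(x)$. The two limits carry opposite signs on the nonconstant components of $G$ that vanish at $x$. Their midpoint is the stated vector. □

Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $p^{\rm T}\omega$ is uniform on $[-N,N]$, where $N=\|p\|$. Hence
$$\mathbb E|z+p^{\rm T}\omega|=\begin{cases}(z^2+N^2)/(2N),&|z|<N,\\ |z|,&\text{otherwise.}\end{cases}\tag{2}$$
This is Zang's smoothing function [18] with width $N$.

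For a function $S$ on $\mathbb R^3$, let $\Lambda_tS(p)$ be the mean of $S$ over the six points obtained by adding $\pm t$ to one coordinate of $p$, minus $S(p)$. Put
$$\rho(t,N)=\frac{t^2}{N+|t|},\qquad \rho(0,0)=0.$$

**Lemma 2** *Let $Y$ be a bounded real random variable independent of $\omega$. Put $S(p)=\mathbb E|Y+p^{\rm T}\omega|$ and $N=\|p\|$. Then:*

(i) *$|S(p)-S(0)|\leqslant N/2$. If $N>0$, the function $z\mapsto\mathbb E\operatorname{sign}(z+Y+p^{\rm T}\omega)$ is Lipschitz with constant $1/N$.*

(ii) *$0\leqslant\Lambda_tS(p)\leqslant\frac32\rho(t,N)$.*

(iii) *$\Lambda_t\|\cdot\|(p)\geqslant\frac13\rho(t,N)$.*

*Proof:* We have $\mathbb E|p^{\rm T}\omega|=N/2$. If $N>0$, then $Z=Y+p^{\rm T}\omega$ has a density bounded by $1/(2N)$. This proves (i).

For (ii), use the identity $\frac12(|z+a|+|z-a|)-|z|=(|a|-|z|)_+$ with $a=t\omega_j$. It gives
$$0\leqslant\Lambda_tS(p)\leqslant\mathbb E(|t|-|Z|)_+\leqslant\min\Big\{|t|,\frac{t^2}{2N}\Big\}\leqslant\frac32\rho(t,N).$$
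Here and below, a term with $N=0$ in its denominator is omitted from a minimum.

For (iii), assume $t\neq0$. Write $p=N\hat p$ with $\|\hat p\|=1$, and let $q$ be obtained by adding $\pm t$ to the $j$th coordinate of $p$. Since $\|q\|+\hat p^{\rm T}q\leqslant2(N+|t|)$,
$$\|q\|-\hat p^{\rm T}q\geqslant\frac{\|q\|^2-(\hat p^{\rm T}q)^2}{2(N+|t|)}=\frac{t^2(1-\hat p_j^2)}{2(N+|t|)}.$$
Over the six points, the mean of $\hat p^{\rm T}q$ is $N$ and the mean of $1-\hat p_j^2$ is $2/3$. □

Denote the rows of $A$ by $a_i^{\rm T}$. A matrix $\Xi\in\mathbb R^{n\times3}$ assigns to the $i$th kink the width $N_i=\|\Xi^{\rm T}a_i\|$. By the Cauchy-Schwarz inequality,
$$P(\Xi):=\sum_i|c_i|N_i\leqslant\|c\|\,\|A\|\,\|\Xi\|_F.\tag{3}$$
The *$q$-neighbors* of $\Xi$ are the six matrices obtained by adding $\pm q$ to one column. Over them, the mean of the squared Frobenius norm is $\|\Xi\|_F^2+\|q\|^2$. By Lemma 2(iii), the mean of $P$ is at least $P(\Xi)+\Gamma(q)/3$, where
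$$\Gamma(q)=\sum_i|c_i|\,\rho(a_i^{\rm T}q,N_i).$$

**Theorem 1** *Let $f(x)=v^{\rm T}x+c^{\rm T}|Ax+b|$, with $c$ of arbitrary signs. Let $L,\delta>0$ and $\|c\|\|A\|\leqslant L$. There is $\Xi\in\mathbb R^{n\times3}$ such that $f_\Xi(x)=\mathbb Ef(x+\Xi\omega)$ is differentiable and, for all $x,y$,*
$$|f_\Xi(x)-f(x)|\leqslant\frac{L\delta}2,\qquad\nabla f_\Xi(x)\in\partial_\delta f(x),\qquad\|\nabla f_\Xi(x)-\nabla f_\Xi(y)\|\leqslant\frac{3L}{2\delta}\|x-y\|.$$

*Proof:* By (3), the function $P(\Xi)-\frac L{2\delta}\|\Xi\|_F^2$ has a maximizer $\Xi$. Optimality under scaling gives $P(\Xi)=\frac L\delta\|\Xi\|_F^2$, so $\|\Xi\|_F\leqslant\delta$. Lemma 2(i) now gives the first claim.

Comparison with the $q$-neighbors gives $\Gamma(q)\leqslant\frac{3L}{2\delta}\|q\|^2$. Replace $q$ by $sq$, divide by $s^2$ and let $s\downarrow0$. After discarding the indices with $c_ia_i=0$, we find that $N_i>0$ and
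$$\sum_i|c_i|\frac{(a_i^{\rm T}q)^2}{N_i}\leqslant\frac{3L}{2\delta}\|q\|^2.\tag{4}$$
Thus $f_\Xi$ is differentiable. Its gradient at $x$ is the mean of the vectors of Lemma 1 at the points $x+\Xi\omega$, which proves the second claim. Finally, Lemma 2(i) gives
$$|q^{\rm T}(\nabla f_\Xi(x)-\nabla f_\Xi(y))|\leqslant\sum_i\frac{|c_i|\,|a_i^{\rm T}q|\,|a_i^{\rm T}(x-y)|}{N_i}.$$
The third claim follows from (4) and the Cauchy-Schwarz inequality. □

## ALGORITHM AND ITS GLOBAL COMPLEXITY

In this section, we give a method that improves $\Xi$ as it goes and never solves the maximization problem of Theorem 1. Fix a starting point $x_0$ and positive constants $\Delta,L,\beta,\delta,\varepsilon$ with
$$f(x_0)-\inf f\leqslant\Delta,\qquad\varepsilon\leqslant L,\qquad L\delta\leqslant\Delta.\tag{5}$$

**Assumption 1** The function $\psi$ is continuously differentiable. Whenever $f(x)\leqslant f(x_0)+L\delta$, the following hold on the ball of radius $\delta$ about $(x,|G(x)|)$: $\|\nabla_w\psi\|\leqslant L$, and $\nabla\psi$ is Lipschitz with constant $\beta$.

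**Assumption 2** On $\mathbb R^n$, $\|G'\|\leqslant1$ and $G'$ is Lipschitz with constant $\beta/L$.

Any finite bound on $\|G'\|$ can be reduced to $1$ by rescaling the second argument of $\psi$. Put $\nu=1$ if $G$ is affine and $\nu=\sqrt n$ otherwise, and set
$$R=\frac{\varepsilon}{3000\,\nu\beta},\qquad r=\min\Big\{\frac\delta9,R\Big\},\qquad\eta=\frac r{28L},\qquad T=\Big\lceil\sqrt{28L/\varepsilon}\,\Big\rceil.$$
Then $28L/\varepsilon\leqslant T^2\leqslant40L/\varepsilon$. Put $\tau=0$ if $G$ is affine and $\tau=r$ otherwise. Let $\zeta$ be uniform in the unit ball of $\mathbb R^n$ and independent of $\omega$, and write $\xi=\Xi\omega+\tau\zeta$.

At an iterate $x_k$, let $z=G(x_k)$, $v=v(x_k)$ and $c=c(x_k)$, and let $A$ be the stored Jacobian of $G$. Define a model, a merit function and an averaged gradient by
$$\begin{aligned}
M_k(y)&=f(x_k)+v^{\rm T}y+c^{\rm T}(|z+Ay|-|z|),\\
\Psi_k(d,\Xi)&=\mathbb EM_k(d+\xi)-27P(\Xi)+\|\Xi\|_F^2/\eta,\\
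D_k(d,u,\Xi)&=v+\sum_ic_ia_i\int_0^1\mathbb E\operatorname{sign}\big(z_i+a_i^{\rm T}(d+su+\xi)\big)\,ds.
\end{aligned}$$
Integration along the segment gives
$$\Psi_k(d+u,\Xi)-\Psi_k(d,\Xi)=u^{\rm T}D_k(d,u,\Xi).\tag{6}$$

**Algorithm 1**

**Step 0:** Set $\Xi=0$, $\bar x=x_0$, $A=G'(\bar x)$ and $k=0$.

**Step 1:** If $\|x_k-\bar x\|>R$, set $\bar x=x_k$ and $A=G'(\bar x)$. Evaluate $z,v,c$ at $x_k$, and denote the current $\Xi$ by $\Xi_k$. If $\|v\|>2L$, set $d=-rv/\|v\|$ and go to Step 5. Otherwise set $d=h=0\in\mathbb R^n$, $E=0$ and $t=1$.

**Step 2:** Compute
$$\hat g=D_k(d,h,\Xi),\qquad u=h-\eta\hat g,\qquad g=D_k(d,u,\Xi),\qquad e=g-\hat g.$$
Update $d:=d+u$, $h:=h-\eta g$ and $E:=E+\eta^2\|e\|^2$.

**Step 3:** Replace $\Xi$ by a minimizer of $\Psi_k(d,\cdot)$ among thirteen matrices: the $\eta\hat g$-neighbors of $\Xi$, the $\eta e$-neighbors of $\Xi$, and $0$.

**Step 4:** If $\|h\|^2+E>r^2/(4T^2)$, go to Step 5. Otherwise, if $t=T$, stop and return $x_k$. Otherwise set $t:=t+1$ and go to Step 2.

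**Step 5:** Set $x_{k+1}=x_k+d$ and $k:=k+1$, and go to Step 1.

**Remark 1** The algorithm uses no sampling. For affine $G$, all expectations follow from (2). Each integral in $D_k$ is a difference quotient of (2), or equals its constant integrand when $a_i^{\rm T}u=0$. For nonlinear $G$, the variable $a_i^{\rm T}\zeta$ is $\|a_i\|$ times a variable with density proportional to $(1-s^2)^{(n-1)/2}$. The expectations are then expressed by incomplete beta functions and the row norms of the stored Jacobian.

**Remark 2** Steps 2 and 3 need four matrix-vector products: two with $A^{\rm T}$, together with $A\hat g$ and $Ag$. The quantities $Ad$, $Ah$, $Au$ and $A\Xi$ follow by linearity. The rest takes $O(m+n)$ arithmetic operations and evaluations of the scalar functions in Remark 1. For affine $G$, the matrix $A$ is accessed only through products.

The next lemma is the main step. It holds for every $\Xi$, even one that gives no smoothing at all.

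**Lemma 3** *One pass through Steps 2 and 3 does not increase*
$$\Psi_k(d,\Xi)+\frac{\|h\|^2+E}{2\eta}.$$

*Proof:* Let $h^+=h-\eta g$. Since $u-h^+=\eta e$ and $h-u=\eta\hat g$,
$$\|h^+\|^2-\|h\|^2+2\eta g^{\rm T}u=\|h^+-u\|^2-\|h-u\|^2=\eta^2(\|e\|^2-\|\hat g\|^2).$$
By (6), Step 2, including the update of $E$, changes the stated quantity by exactly
$$\eta\|e\|^2-\frac\eta2\|\hat g\|^2.\tag{7}$$

Let $N_i$ and $\Gamma$ refer to the matrix $\Xi$ used in Step 2. Lemma 2(i) gives $e=\sum_ic_i\theta_ia_i$ with
$$|\theta_i|\leqslant\min\Big\{2,\frac{|\eta a_i^{\rm T}\hat g|}{2N_i}\Big\}.$$
Put $s_i=\max\{|\eta a_i^{\rm T}\hat g|,|\eta a_i^{\rm T}e|\}$. For $s\geqslant0$ we have $\min\{2s,s^2/(2N)\}\leqslant\frac52\rho(s,N)$. Therefore
$$\eta\|e\|^2=\sum_ic_i\theta_i\,\eta a_i^{\rm T}e\leqslant\frac52\sum_i|c_i|\rho(s_i,N_i)\leqslant\frac52\big(\Gamma(\eta\hat g)+\Gamma(\eta e)\big).\tag{8}$$

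Apply Lemma 2(ii) and (iii) with $Y=z_i+a_i^{\rm T}(d+\tau\zeta)$ and $p=\Xi^{\rm T}a_i$. For any $d$, the mean of $\Psi_k(d,\cdot)$ over the $q$-neighbors, minus $\Psi_k(d,\Xi)$, is at most
$$\Big(\frac32-\frac{27}3\Big)\Gamma(q)+\frac{\|q\|^2}\eta=-\frac{15}2\Gamma(q)+\frac{\|q\|^2}\eta.$$
Average this over $q=\eta\hat g$ and $q=\eta e$, and use (8). Since a minimum is at most a mean, Step 3 changes $\Psi_k$ by at most
$$-\frac32\eta\|e\|^2+\frac\eta2\big(\|\hat g\|^2+\|e\|^2\big).$$
This is the negative of (7). □

In Lemmas 4 to 6 we suppose that Assumptions 1 and 2 hold, and that
$$f(x_k)\leqslant f(x_0)+L\delta,\qquad\|\Xi_k\|_F\leqslant r.\tag{9}$$
We verify (9) by induction in the proof of Theorem 2.

**Lemma 4** *Throughout iteration $k$, $\|\Xi\|_F\leqslant r$ and $\|d\|\leqslant r$. If Step 5 is reached, then*
$$\Psi_k(d,\Xi_{k+1})\leqslant\Psi_k(0,\Xi_k)-\varepsilon r/12.$$

*Proof:* If $\|v\|>2L$, then $\Xi$ is unchanged, $\|d\|=r$, and $\Psi_k$ decreases by at least $(\|v\|-L)r\geqslant\varepsilon r$. Suppose now that $\|v\|\leqslant2L$.

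Lemma 2(i) and (3) give
$$\Psi_k(d,\Xi)-\Psi_k(d,0)\geqslant-27.5L\|\Xi\|_F+\|\Xi\|_F^2/\eta.\tag{10}$$
The zero matrix competes in Step 3. Hence the chosen matrix satisfies $\|\Xi\|_F\leqslant28L\eta=r$.

In a pass that does not lead to Step 5, $\|u\|=\|h^++\eta e\|\leqslant\sqrt2\,r/(2T)$. In a pass that does,
$$\|u\|\leqslant\|h\|+\eta\|\hat g\|\leqslant r/(2T)+3L\eta.$$
Thus $\|d\|\leqslant r/\sqrt2+3r/28<r$. At Step 5, Lemma 3 shows that $\Psi_k$ has decreased by at least
$$\frac{r^2}{8\eta T^2}=\frac{7Lr}{2T^2}\geqslant\frac{7\varepsilon r}{80}>\frac{\varepsilon r}{12}.\qquad\square$$

**Lemma 5** *If Step 5 is reached, then*
$$\Psi_{k+1}(0,\Xi_{k+1})\leqslant\Psi_k(d,\Xi_{k+1})+\varepsilon r/24.$$

*Proof:* Mark the data of iteration $k+1$ by a superscript $+$, and take $\Xi=\Xi_{k+1}$. Then $\|\xi\|\leqslant2r$. By Step 1 and Assumption 2,
$$L\|A^+-A\|\leqslant2\beta R,\qquad L\|z^+-z-Ad\|\leqslant\tfrac32\beta Rr.$$
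Put $w=\mathbb E|z+A(d+\xi)|$ and $w^+=\mathbb E|z^++A^+\xi|$. Then
$$\|w-|z|\|\leqslant3r,\qquad\|w^+-|z^+|\|\leqslant2r,\qquad L\|w^+-w\|\leqslant5.5\beta Rr.$$
All points at which $\psi$ is evaluated below are within $\sqrt{10}\,r<\delta$ of $(x_k,|z|)$.

The number $\mathbb EM_k(d+\xi)$ is the value at $(x_{k+1},w)$ of the linearization of $\psi$ at $(x_k,|z|)$. It therefore differs from $\psi(x_{k+1},w)$ by at most $5\beta r^2$. In the same way, $\mathbb EM_{k+1}(\xi)$ differs from $\psi(x_{k+1},w^+)$ by at most $2\beta r^2$. Hence
$$|\mathbb EM_{k+1}(\xi)-\mathbb EM_k(d+\xi)|\leqslant12.5\beta Rr.$$
Also $\|c^+-c\|\leqslant\sqrt2\beta r$ and $\|c^+\|\leqslant L$, so
$$|P^+(\Xi)-P(\Xi)|\leqslant\|c^+-c\|\,\|A\Xi\|_F+L\|(A^+-A)\Xi\|_F\leqslant(\sqrt2+2)\beta Rr.$$
The total difference is at most $105\beta Rr\leqslant\varepsilon r/24$. □

**Lemma 6** *If Algorithm 1 stops in iteration $k$, then $x_k$ is $(\delta,\varepsilon)$-stationary for $f$.*

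*Proof:* Let $\bar g$ be the mean of the $T$ vectors $g$ computed in this iteration. At the end $h=-\eta T\bar g$, so
$$\|\bar g\|\leqslant\frac r{2\eta T^2}\leqslant\frac\varepsilon2.$$
Since $\partial_\delta f(x_k)$ is convex, it suffices to show that each $g$ is within $\varepsilon/2$ of this set.

Suppose that $G$ is affine. Then $g$ is a mean of vectors $v+A^{\rm T}(c\circ\operatorname{sign}G(x_k+y))$ with $\|y\|\leqslant2r$. By Lemma 1 and Assumption 1, each of them is within $2\beta\|y\|\leqslant4\beta r\leqslant\varepsilon/2$ of $\partial f(x_k+y)$.

Suppose that $G$ is not affine. For $\|y\|\leqslant3r$, the two assumptions give
$$|f(x_k+y)-M_k(y)|\leqslant\beta\big(R\|y\|+\tfrac12\|y\|^2\big)+\beta\|y\|^2\leqslant17\beta Rr.$$
Now $g$ is a mean of vectors $\mathbb E\nabla M_k(y_0+r\zeta)$ with $\|y_0\|\leqslant2r$. Each vector $\mathbb E\nabla f(x_k+y_0+r\zeta)$ belongs to $\partial_\delta f(x_k)$.

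Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^n$. For a Lipschitz function $\varphi$, the divergence theorem gives
$$\mathbb E\nabla\varphi(y_0+r\zeta)=\frac nr\,\mathbb E[\varphi(y_0+r\vartheta)\vartheta].$$
Moreover, $\mathbb E|q^{\rm T}\vartheta|\leqslant1/\sqrt n$ for every unit vector $q$. Taking $\varphi=f(x_k+\cdot)-M_k$, we see that the two means differ by at most $17\sqrt n\,\beta R\leqslant\varepsilon/2$. □

**Theorem 2** *Suppose that (5) and Assumptions 1 and 2 hold. Then Algorithm 1 returns a $(\delta,\varepsilon)$-stationary point of $f$ after at most $49\Delta/(\varepsilon r)$ evaluations of $G$ and $\nabla\psi$, and*
$$O\left(\frac{\Delta\sqrt L}{\delta\,\varepsilon^{3/2}}+\nu\,\frac{\beta\Delta\sqrt L}{\varepsilon^{5/2}}\right)\tag{11}$$
*products with $A$ or $A^{\rm T}$. Here $\nu=1$ if $G$ is affine. Otherwise $\nu=\sqrt n$, and the Jacobian of $G$ is evaluated $1+O(\sqrt n\,\beta\Delta/\varepsilon^2)$ times. All implied constants are absolute.*

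*Proof:* Put $V_k=\Psi_k(0,\Xi_k)$. Whenever $\|c(x_k)\|\leqslant L$, we have $|\Psi_k(0,0)-f(x_k)|\leqslant Lr$, and (10) holds with a right side of at least $-7Lr$. Thus
$$V_0\leqslant f(x_0)+Lr,\qquad V_k\geqslant f(x_k)-8Lr.\tag{12}$$

Condition (9) holds for $k=0$. Suppose that it holds up to $k$ and that iteration $k$ reaches Step 5. Lemmas 4 and 5 give $\|\Xi_{k+1}\|_F\leqslant r$ and
$$V_{k+1}\leqslant V_0-(k+1)\varepsilon r/24.$$
Assumption 1 at $x_k$ gives $\|c(x_{k+1})\|\leqslant L$. Then (12) yields $f(x_{k+1})\leqslant f(x_0)+9Lr$, which proves (9) for $k+1$.

It also follows that Step 5 is reached at most
$$\frac{24(\Delta+9Lr)}{\varepsilon r}\leqslant\frac{48\Delta}{\varepsilon r}$$
times. So the algorithm stops, and Lemma 6 applies.

Each iteration evaluates $G$ and $\nabla\psi$ once; the constant $f(x_k)$ in $M_k$ affects no step. It uses at most $4T+3$ products, where the last three recompute $A\Xi$ when $A$ changes. This proves (11).

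Finally, $\sum_k\|x_{k+1}-x_k\|\leqslant48\Delta/\varepsilon$, and the iterates travel more than $R$ between two Jacobian evaluations. This gives the Jacobian count. □

**Corollary 1** *Suppose that $\|F'\|\leqslant\gamma-1$ and that $F'$ is Lipschitz with constant $K$ on $\mathbb R^n$. Let $h_0=\|H(x_0)\|>0$, $\delta\leqslant h_0/(4\gamma)$ and $\varepsilon\leqslant2\gamma h_0$. Then Theorem 2 applies to $\Phi$ with*
$$\Delta=h_0^2/2,\qquad L=2\gamma h_0,\qquad\beta=\gamma^2+2Kh_0.$$
*In particular, for every affine $F$, a $(\delta,\varepsilon)$-stationary point of $\Phi$ is found with*
$$O\Big(h_0^{5/2}\gamma^{1/2}\big(\delta^{-1}\varepsilon^{-3/2}+\gamma^2\varepsilon^{-5/2}\big)\Big)$$
*products with $F'$ or its transpose.*

*Proof:* Take $G(x)=(x-F(x))/\gamma$ and $\psi=\frac12\|Q\|^2$, where $Q(x,w)=(x+F(x)-\gamma w)/2$. Assumption 2 and (5) are immediate. We have $\|Q'\|\leqslant\gamma$. On the balls in Assumption 1,
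$$\|Q\|\leqslant\sqrt2h_0+\gamma\delta\leqslant2h_0.$$
Hence $\nabla\psi=Q'^{\rm T}Q$ is bounded there by $L$ and is Lipschitz with constant $\gamma^2+Kh_0$. □

## LOWER BOUND FOR DETERMINISTIC METHODS

In this section, we show that the leading term of (11) cannot be improved. Take $G(x)=Ax$ and $x_0=0$. A *query* consists of $x\in\mathbb R^n$ and $s,w\in\mathbb R^m$. Its answer is
$$Ax,\qquad A^{\rm T}s,\qquad\psi(x,w),\qquad\nabla\psi(x,w).$$
A deterministic method may choose its queries and its output as arbitrary functions of the earlier answers. Algorithm 1 is such a method.

The construction uses a chain function in the style of [19]. Its links are lengthened by path graphs as in [20], and it is hidden by rotations on both sides as in [21]. The additional task here is to exclude cancellation among all subgradients in a ball.

**Theorem 3** *Let $2160\varepsilon\leqslant L$, $L\delta\leqslant\Delta$ and $\beta=\varepsilon/\delta$. There are dimensions $n,m$ with the following property. For every deterministic method that makes at most*
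$$\frac{\Delta\sqrt L}{130000\,\delta\,\varepsilon^{3/2}}$$
*queries, there is a function (1), with $G$ linear and satisfying (5) and Assumptions 1 and 2, for which the output is not $(\delta,\varepsilon)$-stationary. Consequently, over all dimensions, the deterministic query complexity of this class is $\Theta(\Delta\sqrt L\,\delta^{-1}\varepsilon^{-3/2})$.*

*Proof:* (i): We first construct the functions. Put
$$J=\Big\lfloor\frac\Delta{2160\varepsilon\delta}\Big\rfloor,\qquad\ell=\Big\lfloor\frac1{15}\sqrt{L/\varepsilon}\Big\rfloor,\qquad\sigma=120\delta,\qquad n=4J\ell.$$
Both $J$ and $\ell$ are positive, and $J\ell$ exceeds the allowed number of queries.

Divide the coordinates of $y\in\mathbb R^{3J\ell}$ into $J$ consecutive blocks of length $3\ell$. Let $p_j(y)$ and $q_j(y)$ be the sums over the first and the last third of block $j$, each divided by $\sigma\sqrt\ell$. The functionals $\sigma p_j,\sigma q_j$ are orthonormal. Set $q_0=1$.

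Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define
$$\varphi(y)=3\varepsilon\sigma\sum_{j=1}^J\phi(q_{j-1},p_j),\qquad\phi(q,p)=\tfrac12\min\{p,0\}^2-6\chi(q)\,\chi\Big(\frac{p+2}6\Big).$$
Direct differentiation shows that:

- $\nabla\phi$ is Lipschitz with constant $39$;
- both partial derivatives of $\phi$ are nonpositive;
- $\partial_p\phi\leqslant-5/6$ when $q\geqslant1$ and $p\leqslant3$.

The summands of $\varphi$ use disjoint variables, so $\nabla\varphi$ is Lipschitz with constant $117\varepsilon/\sigma\leqslant\beta$. Also $\varphi(0)-\inf\varphi\leqslant18\varepsilon\sigma J\leqslant\Delta$.

Define a square matrix $B$ by $(By)_k=(y_k-y_{k+1})/2$ if $k$ and $k+1$ are in the same block, and $(By)_k=0$ otherwise. Its kernel consists of the vectors that are constant on each block. We have $\|B\|\leqslant1$, and its smallest positive singular value is $\sin(\pi/(6\ell))\geqslant1/(3\ell)$.

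Next choose $m$ and $W\in\mathbb R^{m\times n}$ with $\|W\|\leqslant1$ such that $\mathcal N(z)=\|Wz\|_1/\sqrt m$ satisfies
$$\Big\|s-\frac z{\sqrt{2\pi}\,\|z\|}\Big\|\leqslant\frac1{400\ell}\qquad\text{for all }z\neq0,\ s\in\partial\mathcal N(z).\tag{13}$$
To see that this is possible, take independent standard Gaussian rows divided by $2\sqrt m$, and let $m\to\infty$. Almost surely $\|W\|\to1/2$ and $\mathcal N\to\|\cdot\|/\sqrt{2\pi}$ locally uniformly. The subgradients then converge uniformly on the unit sphere [22, Theorems 10.8 and 24.5]. Homogeneity gives (13).

For $U,V\in\mathbb R^{n\times3J\ell}$ with orthonormal columns, set
$$A=WVBU^{\rm T},\qquad\psi(x,w)=\varphi(U^{\rm T}x)+\frac L{\sqrt m}\sum_iw_i.$$
Then $f(x)=\varphi(U^{\rm T}x)+L\mathcal N(VBU^{\rm T}x)$ satisfies (5) and Assumptions 1 and 2.

(ii): We next show that $x$ is not $(\delta,\varepsilon)$-stationary if $y=U^{\rm T}x$ satisfies $q_J(y)=0$. Suppose the contrary. Then $\|\bar g+\bar b\|\leqslant\varepsilon$, where $\bar g$ and $\bar b$ are convex combinations of vectors
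$$\nabla\varphi(y')\qquad\text{and}\qquad LB^{\rm T}V^{\rm T}s,\quad s\in\partial\mathcal N(VBy'),$$
respectively, with $\|y'-y\|\leqslant\delta$.

Let $\Pi$ be the orthogonal projector onto $\ker B$. Since $\Pi\bar b=0$, we have $\|\Pi\bar g\|\leqslant\varepsilon$. Write
$$\bar g=-\sum_j(\alpha_j\,\sigma\nabla p_j+\alpha_j'\,\sigma\nabla q_j),\qquad\alpha_j,\alpha'_j\geqslant0.$$
Then
$$\|\bar g\|^2\leqslant\sum_j(\alpha_j+\alpha'_j)^2=3\|\Pi\bar g\|^2\leqslant3\varepsilon^2.\tag{14}$$
In particular, $\|\bar b\|<3\varepsilon$.

Put $y^\perp=y-\Pi y$, and suppose that $\|y^\perp\|\geqslant2\delta$. Let $u\perp\ker B$ solve $B^{\rm T}Bu=y^\perp/\|y^\perp\|$. Then $\|u\|\leqslant9\ell^2$ and $\|Bu\|\leqslant3\ell$. For $\|y'-y\|\leqslant\delta$,
$$(By')^{\rm T}Bu\geqslant\|y^\perp\|-\delta>0,\qquad\|By'\|\leqslant\|y^\perp\|+\delta\leqslant3(\|y^\perp\|-\delta).$$
By (13),
$$\bar b^{\rm T}u\geqslant L\Big(\frac1{3\sqrt{2\pi}}-\frac3{400}\Big)\geqslant\frac L8.$$
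This gives $\|\bar b\|\geqslant L/(72\ell^2)>3\varepsilon$, a contradiction.

Hence $\|y^\perp\|<2\delta$, and $|p_j(y)-q_j(y)|\leqslant2\sqrt2\,\delta/\sigma<1/40$ for all $j$. Since $q_J(y)=0$, there is a first index $j$ with $p_j(y)\leqslant2$. For this index, $q_{j-1}(y')\geqslant1$ and $p_j(y')\leqslant3$ whenever $\|y'-y\|\leqslant\delta$. Thus $\alpha_j\geqslant5\varepsilon/2$, which contradicts (14).

(iii): It remains to choose $U$ and $V$. Let $k_1<\dots<k_{J\ell}$ list the indices in the middle thirds of the blocks. If $y$ is supported on the first $k_t$ coordinates, then so are $By$ and $\nabla\varphi(y)$, the latter because $\nabla\phi(0,0)=0$. The vector $B^{\rm T}y$ is supported on the first $k_t+1$ coordinates.

Fix the first $k_1$ columns of $U$ and $V$. After receiving the $t$th query $(x^t,s^t,w^t)$, fix the columns with indices $k_t+1,\dots,k_{t+1}$. Choose the new columns of $U$ orthogonal to $x^1,\dots,x^t$, and the new columns of $V$ orthogonal to $W^{\rm T}s^1,\dots,W^{\rm T}s^t$. All later columns will satisfy these conditions too. By the support properties, the answer to the query depends only on the columns already fixed.

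The method stops after at most $J\ell-1$ queries. Choose all remaining columns in the same way, and make those of $U$ orthogonal to the output as well. The dimension $n=4J\ell$ permits every choice. The last $\ell$ columns are among the remaining ones, so the output satisfies $q_J=0$. By (ii), it is not $(\delta,\varepsilon)$-stationary.

The matching upper bound is (11) with $\nu=1$ and $\beta=\varepsilon/\delta$. □

**Remark 3** Theorem 3 concerns the class (1). It does not assert optimality for the subclass of complementarity residuals, or when $\beta$ is far from $\varepsilon/\delta$.

## AN EXAMPLE

In this section, we show that the common smoothing parameter used in [1] can lead to a point that is not stationary.

**Example 1** Let
$$F(x)=(-11x_1+6x_2+30,\ -24x_1+13x_2+60)^{\rm T},$$
and put $z=12x_1-6x_2-30$. Then $x-F(x)=(z,2z)^{\rm T}$ and $H(x)=x-z_+(1,2)^{\rm T}$. Every matrix in the Clarke Jacobian of $H$ has determinant $1$. Hence the only Clarke stationary point of $\Phi$ is the solution $x=0$.

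Let $H^\mu$ be the CHKS approximation, in which each $|t|$ is replaced by $\sqrt{t^2+\mu^2}$. Then
$$2H_1^\mu-H_2^\mu=5+\mu\,\kappa(z/\mu),\qquad\kappa(t)=\frac t6-\sqrt{t^2+1}+\sqrt{t^2+\tfrac14}.$$
Since $\kappa(0)<\min\{\kappa(-1),\kappa(1)\}$, the function $\kappa$ has a local minimizer $t_*\in(-1,1)$.

Fix $z=\mu t_*$, and choose the remaining coordinate $x_1+2x_2$ so that $H_1^\mu+2H_2^\mu=0$. We have
$$5\|H^\mu\|^2=(2H_1^\mu-H_2^\mu)^2+(H_1^\mu+2H_2^\mu)^2,$$
so for small $\mu$ this point is a local minimizer of $\|H^\mu\|^2$. As $\mu\downarrow0$, these points converge to $(2,-1)^{\rm T}$, which is not Clarke stationary. The gradient consistency stated in [1, Lemma 4] therefore needs a further hypothesis. Corollary 1 applies to this problem as it stands.

## CONCLUSION

Under Assumptions 1 and 2, three adaptively chosen smoothing directions halve the exponent of $1/\varepsilon$ in the leading term of the Goldstein complexity of (1). No convexity, Clarke regularity or independence of the kinks is required. For affine $G$ the bound is dimension-free, and it is optimal among deterministic methods when $\beta=\varepsilon/\delta$.

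The constants have not been optimized, and we report no numerical experiments. It remains open whether the factor $\sqrt n$ in the second term can be removed for nonlinear $G$, and whether nested absolute values admit the same rate.
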